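# A Short Regret Analysis of Truthful Budget Feasible Multi-Armed Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Biswas, Jain, Mandal and Narahari (AAMAS 2015) gave a truthful mechanism for spending a budget $B$ on $K$ crowd workers who have unknown qualities and private costs, when tasks have deadlines. Their main theorem bounds its expected regret by $O(B^{2/3}(K\ln(KB))^{1/3})$. We prove this theorem, for the same mechanism and benchmark, from one pigeonhole inequality and Hoeffding's lemma. We also prove their $\Omega(B^{2/3}K^{1/3})$ lower bound, using neither a characterization of truthful mechanisms nor an earlier regret lower bound. The only consequence of truthfulness we need is that the payments to a low bidder reveal the tasks he would have won with a high bid.

**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]; I.2.6 [Learning]

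**Keywords:** Multi-Armed Bandits; Truthful Procurement; Budget Feasibility; Regret

## 1. INTRODUCTION

A requester on a crowdsourcing platform knows neither how reliable the workers are nor what their effort costs. Reliability can be learned by paying for trial tasks, while costs must be elicited through an auction. Both activities draw on the same budget, and a worker who has just been hired cannot take another task until his deadline.

Biswas et al. [4] model this as a budgeted multi-armed bandit (MAB) mechanism design problem. Their proof of the upper bound [4, Theorem 2] constructs a confidence event, compares true and optimistic order statistics on it, and manipulates a ratio of sums over the winners. Their proof of the lower bound [4, Theorem 6] studies which rounds can influence later ones, and then refers to [3] for the statistical argument. This paper replaces both proofs.

### 1.1 Our Contributions

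- We prove the upper bound (Theorem 1) by bounding the reward bought by each unit of money. The inequality holds on every run, whether or not the estimates are optimistic. This removes the confidence event, the order-statistic lemma and the ratio of sums. Capped prices, rounding and late outcomes are all accounted for.

- We prove the lower bound in the setting in which [4] argues it, namely deadline $\tau=0$. Two deterministic instances suffice, and they give the stronger bound $\Omega(B)$ (Theorem 3).

These two proofs give the results of [4]. Two supplements explain what the lower bound means.

- The bound $\Omega(B^{2/3}K^{1/3})$ survives when overpayments are forgiven and only poor hiring decisions are charged (Theorem 4). The proof is a single change of measure.

- The bound does not carry over to the fixed deadline $\tau=1$, where the benchmark is weaker (Proposition 5).

## 2. RELATED WORK

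Truthful mechanisms that explore first and then hold an auction are due to Babaioff, Sharma and Slivkins [3] and to Devanur and Kakade [7]. Tran-Thanh et al. [13] analyze exploring first under a budget with known costs. Chen, Feng and Zhao [6] recently treated contextual procurement without a budget. Our upper bound balances exploration cost against estimation error as these works do, and its probabilistic step is the textbook maximal inequality [5, Section 2.5]. The simplification lies in the treatment of the prices, the budget and the multiple winners. We know of no proof of this particular theorem other than the one in [4].

For lower bounds, both [3] and [7] use the fact that payments must be computable from observed outcomes, and we borrow that idea. The bound in [7] is for two agents. The $\Omega(K^{1/3}T^{2/3})$ bound in [3] is for exploration-separated rules over $T$ rounds. It reaches truthful mechanisms through a characterization that assumes scale-freeness, non-degeneracy and, for $K>2$, independence of irrelevant alternatives. In the procurement model, our Theorem 4 needs none of these assumptions. The conflict between accurate prices and good allocations also underlies the $T^{2/3}$ bounds of Kandasamy et al. [10] and, for frozen payments, of [6].

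Lemma 2 is a special case of the threshold payment principle [1, 12], which we prove directly. Perturbing the least sampled arm is standard [11, Chapter 15]. Proposition 5 uses elimination by confidence intervals [8], with nested intervals in the spirit of [2].

## 3. THE MODEL

We use the model of [4]. There are $K\ge2$ workers and a budget $B\ge2$. Worker $i$ has an unknown quality $q_i\in[0,1]$ and a private cost $c_i\in[a,b]$, and he bids once. We write $a,b$ for the limits $\underline c,\overline c$ of [4]. We assume $a>0$, as the bound derived there also requires. Asymptotic constants may depend on $a$ and $b$ only.

At step $t$ the mechanism hires an available worker $I_t$ and pays him $P_t$. His utility at that step is $P_t-c_{I_t}$, and everyone else's is zero. The outcome is the entry $s_{I_t,t}$ of a table $s$ of independent variables $s_{i,t}\sim\mathrm{Bernoulli}(q_i)$. The outcome becomes known, and the worker becomes free, at step $t+\tau$ (immediately if $\tau=0$). Decisions may depend only on bids and observed outcomes.

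**Definition 1 (Truthful).** Fix the table $s$, a worker and the other bids. Compare the run in which he bids his cost with the run in which he makes any other bid. At every step that both runs reach, his utility is at least as large in the first.

This comparison of whole runs is the form of truthfulness used in [4, Section 4.5]. Comparing bids at a fixed observed history is a weaker requirement [9].

**Definition 2 (Individually Rational, Budget Feasible).** Every hired worker is paid at least his bid, and $\sum_tP_t\le B$.

| Symbol | Meaning |
|---|---|
| $\rho_r$ | $r$-th largest of the ratios $q_i/c_i$, so $\rho_r\le1/a$ |
| $L$ | $\ln(KB)$, so $L\ge\ln(2K)>1$ |
| $\varepsilon$ | $(bKL/(2B))^{1/3}$ |
| $m$ | $\varepsilon B/(Kb)$, which equals $L/(2\varepsilon^2)$ |
| $T$ | $\lfloor B/b\rfloor$ |
| $\gamma$ | $b/a-1$ |

Table 1: Notation

## 4. REGRET OF BUDGETED MAB MECHANISMS

### 4.1 The Benchmark

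Following [4, Equation (8)], the regret under truthful bidding is

$$R=B\rho_{\tau+1}-\sum_t q_{I_t}.\tag{1}$$

### 4.2 The Mechanism

Let $1\le\tau<K$. Below is Algorithm 2 of [4]. In our notation its exploration budget is $\varepsilon B$ and its confidence bonus is $\varepsilon$.

**ALGORITHM 1** (Biswas et al.), on bids $c_1,\dots,c_K$:

1. Make $\lfloor m\rfloor$ passes through all the workers, paying $b$ per task. Halt if the budget cannot cover a task.
2. Let $\hat q_k$ be the mean outcome of worker $k$, leaving out the last $\tau$ tasks of Step 1 (an empty mean is $0$). Put $u_k=\hat q_k+\varepsilon$.
3. Let $W$ consist of the $\tau$ workers with the largest $u_k/c_k$, with ties broken by index. Put $\lambda=\max_{k\notin W}u_k/c_k$ and $p_i=\min\{u_i/\lambda,\,b\}$ for $i\in W$.
4. While the remaining budget exceeds $\sum_{i\in W}p_i$, hire each $i\in W$ at price $p_i$, in index order.

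A pause of $\tau$ steps before Step 4 frees all workers and affects neither spending nor regret.

### 4.3 Properties of the Mechanism

- **Truthfulness.** Steps 1 and 2 ignore the bids. Let $\lambda_i$ be the $\tau$-th largest $u_k/c_k$ over $k\ne i$. Worker $i$ wins with bids below $u_i/\lambda_i$ and loses with bids above it. Whenever he wins, $\lambda=\lambda_i$, and the winners, prices and schedule are the same. His bid therefore only accepts or declines a fixed offer at price $p_i$.

- **Individual rationality.** A winner has $u_i/c_i\ge\lambda$, so $p_i\ge c_i\ge a$.

- **Budget feasibility.** This is enforced in Steps 1 and 4.

### 4.4 Upper Bound Analysis

We use Hoeffding's lemma [5, Lemma 2.2]: if $X\in[0,1]$, then $\mathbb E\,e^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ for every real $\theta$.

**Theorem 1** ([4, Theorem 2]). *For all qualities, all costs and every $1\le\tau<K$, Algorithm 1 satisfies*

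$$\mathbb E[R]\le\frac{7\varepsilon B}{a}=O\big(B^{2/3}(K\ln(KB))^{1/3}\big).$$

**Proof.** Since $R\le B/a$, we may assume $\varepsilon<1/7$, which gives $m>4$. Write $\rho=\rho_{\tau+1}$ and $\delta=\max_k|u_k-q_k|$.

At least $\tau+1$ workers have $q_j/c_j\ge\rho$ and only $\tau$ win, so some such $j$ loses. For every winner $i$,

$$\frac{q_i}{p_i}+\frac\delta a\;\ge\;\frac{u_i}{p_i}\;\ge\;\lambda\;\ge\;\frac{u_j}{c_j}\;\ge\;\rho-\frac\delta a.\tag{2}$$

Thus each unit of money spent in Step 4 buys reward at least $\rho-2\delta/a$. The rest of the budget, spent in Step 1 or left over, is at most $\varepsilon B+Kb\le2\varepsilon B$. Each unit of it adds at most $\rho\le1/a$ to the regret. Hence, on every run,

$$R\le 2B(\varepsilon+\delta)/a.\tag{3}$$

Now $\delta\le\varepsilon+D$, where $D=\max_k|\hat q_k-q_k|$. As $\tau<K$, each $\hat q_k$ averages a fixed number of independent outcomes, at least $\lfloor m\rfloor-1\ge m/2$. For $\theta>0$, Jensen's inequality and Hoeffding's lemma give

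$$e^{\theta\,\mathbb ED}\le\sum_{k,\pm}\mathbb E\,e^{\pm\theta(\hat q_k-q_k)}\le2K\,e^{\theta^2/(4m)}\le e^{L+\theta^2/(4m)}.$$

Taking $\theta=2\sqrt{mL}$ yields $\mathbb ED\le\sqrt{L/m}=\sqrt2\,\varepsilon$. By (3), $\mathbb E[R]\le(4+2\sqrt2)\,\varepsilon B/a<7\varepsilon B/a$. ■

### 4.5 Lower Bound Analysis

Assume $a<b$. As in [4, Section 4.5], a mechanism pays at most $b$ per task and allocates at least $T$ tasks. Call such a mechanism *admissible* if it is also deterministic, truthful, individually rational and budget feasible. As in [4], the lower bound for the problem class comes from the case $\tau=0$. We take $K\le T$; a restriction $K=O(B)$ is unavoidable because $R\le B/a$.

Throughout this subsection, workers $2,\dots,K$ have cost $b$ and bid $b$. We write $(q,x)$ for the instance with qualities $q$ and $c_1=x$. Among the first $T$ tasks, let

- $N(x)$ count those given to worker 1 when he bids $x$;
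- $F$ count those given to worker 1 *at price $b$* when he bids $a$.

**Lemma 2.** *For an admissible mechanism, every table $s$ and every $z\in[a,b)$,*
$$N(b)\le F\le N(z).$$

**Proof.** Suppose that bid $b$ wins step $t\le T$. By individual rationality the price is $b$. A worker of cost $a$ could earn $b-a>0$ at that step by bidding $b$, so bid $a$ must also win it at price $b$.

Suppose next that bid $a$ wins step $t$ at price $b$. A worker of cost $z$ could earn $b-z>0$ by bidding $a$, so bid $z$ must also win it. ■

**Theorem 3** (implies [4, Theorem 6]). *For $\tau=0$, every admissible mechanism has an instance with*

$$R\;\ge\;\Big(1-\frac ab\Big)\frac Bb\;\ge\;\Big(1-\frac ab\Big)K^{1/3}\Big(\frac Bb\Big)^{2/3}.$$

**Proof.** Take $q=(1,0,\dots,0)$, so that $s$ is deterministic. On $(q,b)$ every price is $b$, so there are exactly $T$ tasks and $R=B/b-N(b)$.

On $(q,a)$, budget feasibility gives $R\ge\sum_t(P_t/a-q_{I_t})$. All terms are nonnegative and at least $F$ of them equal $\gamma$, so $R\ge\gamma N(b)$ by Lemma 2.

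Use the first instance if $N(b)\le aB/b^2$, and the second otherwise. The last inequality of the statement follows from $K\le B/b$. ■

The regret is linear because, at $\tau=0$, benchmark (1) hires the best worker at his bare cost. The $B^{2/3}K^{1/3}$ bound does not depend on this feature. To see this, give the mechanism the same privilege and charge it only the *allocation loss*

$$\Lambda=\sum_{t\le T}\big(\rho_1c_{I_t}-q_{I_t}\big).$$

Each term is nonnegative, and it vanishes when a worker of best ratio is hired, at any price. For $\tau=0$ we have $R\ge\sum_t(\rho_1P_t-q_{I_t})\ge\Lambda$.

We use the standard change of measure, which is the divergence decomposition [11, Lemma 15.1] followed by Pinsker's inequality. Let a policy run for $T$ steps, let $q$ and $q'$ differ only in coordinate $j$, and let $n_j$ count the tasks given to $j$. If $G\in[0,T]$ is a function of the observed history, then

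$$|\mathbb E_qG-\mathbb E_{q'}G|\le T\sqrt{\tfrac12\,\mathbb E_q[n_j]\,\mathrm{kl}(q_j,q'_j)},\tag{4}$$

where $\mathrm{kl}$ is the Bernoulli relative entropy.

**Theorem 4.** *For $\tau=0$ and any admissible mechanism, the supremum $M$ of $\mathbb E[\Lambda]$ over instances satisfies*
$$M\ge\min\{1/48,\ 3\gamma/4\}\,K^{1/3}T^{2/3}.$$

**Proof.** Put $\eta=(K/T)^{1/3}/12\le1/12$ and $q=(\frac12+\eta,\frac12,\dots,\frac12)$. We examine three instances.

1. On $(q,a)$, each task given to a worker other than 1 loses at least $\gamma/2$. So some $j\ne1$ has $\mathbb E_q[n_j]\le 2M/(\gamma(K-1))\le4M/(\gamma K)$ in this run. Obtain $q'$ from $q$ by raising $q_j$ to $\frac12+3\eta$.

2. On $(q,b)$, each task given to a worker other than 1 loses $\eta$. By Lemma 2, $\mathbb E_qF\ge\mathbb E_qN(b)\ge T-M/\eta$.

3. On $(q',z)$, each task given to worker 1 loses at least $(\frac12+3\eta)z/b-(\frac12+\eta)$. Fix $z\in[a,b)$ so close to $b$ that this is at least $\eta$. By Lemma 2, $\mathbb E_{q'}F\le\mathbb E_{q'}N(z)\le M/\eta$.

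Since $F$ counts payments actually made under bid $a$, it is a function of the history observed in that run. Also $\mathrm{kl}(\frac12,\frac12+3\eta)=-\frac12\ln(1-36\eta^2)\le24\eta^2$. Applying (4) to that run,

$$T-\frac{2M}\eta\;\le\;\mathbb E_qF-\mathbb E_{q'}F\;\le\;T\eta\sqrt{\frac{48M}{\gamma K}}.$$

Either $M\ge\eta T/4$, or the left side exceeds $T/2$ and so $M\ge\gamma K/(192\eta^2)$. Substituting the value of $\eta$ gives the claim. ■

Theorem 4 is tight up to a factor $O(L^{1/3})$. Run Algorithm 1 with a single winner $i$, for as long as it can pay. Exploration loses at most $\varepsilon B/a$, and $q_i/c_i\ge\rho_1-2\delta/a$. The estimate of $\delta$ in Theorem 1 then gives $\mathbb E[\Lambda]=O(\varepsilon B/a)$.

### 4.6 Scope of the Lower Bound

Deadlines $0$ and $1$ allow the same mechanisms, but the benchmark falls from $B\rho_1$ to the second-price value $B\rho_2$. The lower bound cannot be extended to this weaker benchmark. Nothing above depends on this subsection.

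**Proposition 5.** *Let $\tau=1$ and $K=\lfloor B^{2/9}\rfloor$, with $B$ large. Some admissible mechanism has $\mathbb E[R]=O(B^{2/3}\sqrt{\ln B})=o(K^{1/3}B^{2/3})$, uniformly over instances.*

**Proof.** Put $m_0=\lceil B^{4/9}\rceil$, $m_1=\lceil B^{2/3}\rceil$ and $e_r=\sqrt{L/m_r}$. Ties are broken by index. There are three phases.

1. Hire each worker $m_0$ times at price $b$. Let $[l_k,h_k]$ be the set of points of $[0,1]$ within $e_0$ of the mean outcome of $k$. The *leader* maximizes $l_i/c_i$. Call $k$ a *contender* if at most one other worker $i$ has $l_i/c_i>h_k/c_k$. The leader is always a contender.
2. Run $K$ blocks of $m_1$ steps. Block $k$ goes to $k$ if he is a contender, and to the leader otherwise.
3. Let $v_k$ be the point of $[l_k,h_k]$ nearest to the mean of the entries $s_{k,t}$ over block $k$. Hire the maximizer of $v_k/c_k$ while at least $b$ remains.

With $s$ fixed, the numbers $l_k,h_k,v_k$ do not depend on the bids. So lowering a bid never loses a block or Phase 3. In Phases 2 and 3, pay the supremum of the bids in $[a,b]$ that would still win the block or phase in question. These threshold prices are truthful and individually rational. The first two phases cost $O(B^{8/9})<B$.

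The value $v_k$ of a non-contender is not observed. However, his ratio $v_k/c_k$ is strictly below those of two other workers. The winner and runner-up of Phase 3 are therefore contenders, and the allocation and price can be computed from observed outcomes.

By Hoeffding's inequality, outside an event of probability $O(B^{-2})$ we have $q_k\in[l_k,h_k]$ and $|v_k-q_k|\le e_1$ for all $k$. The exceptional event contributes $O(1)$ to the expected regret. Let $J$ consist of two workers with the largest true ratios. A worker $i$ hired at price $p$ satisfies, for some $j\in J\setminus\{i\}$,

- $l_i/p\ge l_j/c_j$ if he fills another worker's block as leader;
- $h_i/p\ge l_j/c_j$ if he takes his own block and $i\notin J$;
- $v_i/p\ge v_j/c_j$ in Phase 3.

As in (2), this gives $q_i/p\ge\rho_2-4e_0/a$ in the first two cases and $q_i/p\ge\rho_2-2e_1/a$ in the third. Phase 1, the two blocks of $J$ and the leftover account for $O(Km_0+m_1)$ of the budget. Therefore

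$$\mathbb E[R]=O(Km_0+m_1+Km_1e_0+Be_1)=O(B^{2/3}\sqrt{\ln B}).\qquad■$$

## 5. CONCLUSION AND FUTURE WORK

The upper bound of Biswas et al. follows from the fact that one of the $\tau+1$ best workers must lose, and so limits every winner's price. Their lower bound follows from comparing two bids of one worker, and one change of measure extends it to allocation loss. For a fixed deadline $\tau\ge1$ we have proved no lower bound. Proposition 5 shows that Algorithm 1's guarantee can be improved at $\tau=1$, and we leave open the optimal joint dependence on $B$, $K$ and $\tau$.
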